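\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}

\title{Uncertainty Sampling Is Nearly Optimal for\\ Recovering the Labels of a Ferromagnetic Graphical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning on a graph rests on the belief that adjacent vertices tend to share a label, and the standard Bayesian model of this belief is the ferromagnetic Ising prior. The simplest query rule, uncertainty sampling, asks for the label whose posterior variance is largest. Its classical approximation factor is the logarithm of the number of hypotheses, which for an Ising prior on $n$ vertices is of order $n$ and hence vacuous. We prove a factor that is logarithmic in $n$. Suppose that some adaptive policy recovers all labels from $k$ queries with failure probability $\eta$. Then uncertainty sampling fails with probability at most $1.01\eta$ after $O(k\log(n/\eta)\log(2/\eta))$ queries. This holds on every graph, at every temperature, with arbitrary external fields, and more generally for every totally positive prior. For zero-error identification under such priors, the same rule is an $O(\log n)$-approximation to the optimal decision tree. Without positivity it can need $\Omega(k^2/\log k)$ queries with $k$ of order $\sqrt n$. The proof converts the optimal policy into a pair of external fields and uses their free energies as potential functions.
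\end{abstract}

\section{Introduction}
In many learning tasks the examples are cheap, their labels are expensive, and a graph records which examples are similar. A learner can then hope to buy a few labels and infer the rest. The usual probabilistic model is the binary Markov random field in which every edge with disagreeing endpoints incurs a penalty, that is, the ferromagnetic Ising model \cite{ZLG,JN}. Once this prior is fixed, the best way to choose queries is well defined: it is the decision tree of a given depth that is most likely to recover the labeling.

Finding that tree means planning over exponentially many answer sequences, so in practice one uses a myopic rule. The most common is \emph{uncertainty sampling} \cite{LG}, also known as generalized binary search. The classical guarantees for this rule and its variants lose a factor $\log|H|$ or $\log(1/\pi_{\min})$, where $H$ is the set of possible labelings and $\pi_{\min}$ is the smallest prior mass \cite{KPB,Das,GK}. For an Ising prior both quantities are at least $n\log 2$, so these guarantees are no better than querying every vertex. One can try to shrink $H$ to the at most $2^k$ labelings that an optimal $k$-query policy recovers, but a factor $\log|H|$ then still allows order $k^2$ queries. To our knowledge it has remained open whether any myopic rule comes within a polylogarithmic factor of the optimum for Ising priors on general graphs. We show that uncertainty sampling does.

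\paragraph{Our Contributions:}
We work with all totally positive priors, a class that contains every ferromagnetic Ising model.

{\bf (a)} We show that any adaptive policy can be replaced by two static external fields that move every label the policy helps to predict. The total strength of the fields is the expected number of queries of the policy (Section~\ref{sec:alg}).

{\bf (b)} We prove that uncertainty sampling attains the optimal failure probability up to a factor $1+\gamma$. For constant $\gamma$ and constant failure probability, it uses $O(\log n)$ times as many queries as the optimal policy. The bound does not depend on the graph, the couplings or the fields (Section~\ref{sec:analysis}).

{\bf (c)} We show that no such result holds for general priors, where the overhead can be $\Omega(\sqrt n/\log n)$ (Section~\ref{sec:lower}).

{\bf (d)} For the optimal decision tree problem with a totally positive prior, we improve the approximation factor of the greedy rule from $O(\log(1/\pi_{\min}))$ to $O(\log n)$ (Section~\ref{sec:zero}).

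\subsection{Related Work}
Kosaraju, Przytycka and Borgstrom \cite{KPB} obtained an $O(\log|H|)$-approximation to the optimal decision tree with a reweighted greedy rule. Dasgupta \cite{Das} proved the factor $4\log(1/\pi_{\min})$ for the plain rule, and Golovin and Krause \cite{GK} placed such bounds in the framework of adaptive submodularity. For uniform priors the tight factor for the greedy rule is $\log|H|/\log\OPT$ \cite{LLM}. An overhead of $\log|H|$ also appears in competitive agnostic active learning \cite{PZ}. Constant-factor guarantees are known for the prior mass that the queries eliminate \cite{CLY}, but this mass is often close to one long before the labeling is known.

A second line of work finds conditions under which generalized binary search needs only $O(\log|H|)$ queries \cite{Nowak,ML}. The closest to our setting is the theorem of Linial and Saks \cite{LS}. It gives a roughly balanced query for the uniform distribution on the ideals of a poset, which is a totally positive prior. For the priors considered here, balanced queries need not exist and the optimum can far exceed the entropy. For example, $n$ independent labels with mean $1/n$ have entropy $O(\log n)$, yet recovering them with probability $0.9$ takes $\Omega(n)$ queries.

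Much of the theory of Bayesian label selection on graphs concerns the Gaussian relaxation of the Ising model \cite{ZLG,MS,MGS,FL}. There the posterior variances do not depend on the answers, so adaptivity is of no use in reducing them. Jun and Nowak \cite{JN} give heuristics for the binary model itself, and Krause and Guestrin \cite{KG} compute optimal policies for local objectives on chains. The $S^2$ algorithm \cite{DNZ} recovers a labeling with a number of queries controlled by the structure of its cut. That guarantee does not compare with the best policy for a given prior.

Our proof builds on the decision tree inequality of O'Donnell, Saks, Schramm and Servedio \cite{OSSS}. Duminil-Copin, Raoufi and Tassion \cite{DRT} extended it to monotonic measures, and Hutchcroft \cite{Hut} gave a two-function form of that extension. The hybrid argument in Appendix~\ref{app:tilt} is theirs, as is the idea of integrating such an inequality along a family of measures. Blanc, Lange and Tan \cite{BLT} used the inequality for product measures to analyze an influence-based rule for evaluating a Boolean function. What we add is a version in which the revealment probabilities stay fixed while the measure moves, and a potential argument that uses the resulting fields over many queries at once.

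\section{Problem Setup and Notation}\label{sec:setup}
There are $n\ge2$ vertices, and their labels $X\in\{0,1\}^n$ are drawn from a known prior $\pi$. We write $x\wedge y$ and $x\vee y$ for the coordinatewise minimum and maximum. A distribution $\pi$ is \emph{totally positive} (also called MTP$_2$ or log-supermodular) if
\begin{equation}\label{eq:mtp}
\pi(x)\pi(y)\le\pi(x\wedge y)\pi(x\vee y)\qquad\text{for all }x,y\in\{0,1\}^n.
\end{equation}
Zero probabilities are allowed. The main example is the ferromagnetic Ising model
\[
\pi(x)\propto\exp\Big(-\sum_{\{s,t\}\in E}J_{st}(x_s-x_t)^2+\sum_s h_sx_s\Big),\qquad J_{st}\ge0,\quad h_s\in\mathbb R,
\]
on any graph $([n],E)$. The fields $h_s$ may have either sign, so they can encode features of individual vertices.

A \emph{policy} is a decision tree $T$ on $\{0,1\}^n$. Each internal node queries a label not yet queried on its path, and each leaf carries a guess for the whole of $X$. We let $Q_T(x)$ be the set of vertices queried on input $x$, and $\Lambda_T(x)$ the set of inputs that reach the same leaf as $x$. Let $\err^*(k)$ be the smallest probability of a wrong guess among policies of depth at most $k$. Let $\OPT$ be the smallest value of $\E|Q_T(X)|$ among policies that are correct with probability one. Randomization improves neither quantity, since one can fix the best seed. Logarithms are natural, and $C$ denotes an absolute constant that may change between statements. We study two questions.

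\paragraph{P1 (Recovery on a budget):}\emph{How many queries does uncertainty sampling need to bring its failure probability close to $\err^*(k)$?}

\paragraph{P2 (Zero-error identification):}\emph{How does the expected number of queries it needs to determine $X$ compare with $\OPT$?}

\section{The Uncertainty Sampling Algorithm}\label{sec:alg}
Let $\cF_j$ be the history after $j$ queries and let $\pi_j=\pi(\cdot\mid\cF_j)$ be the posterior. The \emph{uncertainty} of vertex $s$ and the largest uncertainty are
\[
u_j(s)=\min\{\pi_j(X_s=0),\pi_j(X_s=1)\},\qquad u_j=\max_s u_j(s).
\]
The posterior variance of $X_s$ is $u_j(s)(1-u_j(s))$, so the two quantities rank the vertices in the same order. To allow for approximate inference, Algorithm~\ref{alg:us} has a tolerance $\alpha\ge1$. The exact rule has $\alpha=1$. The choice among eligible vertices may be any fixed function of the history.

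\begin{algorithm}[H]
\caption{Uncertainty sampling}\label{alg:us}
\begin{algorithmic}
\STATE {\bfseries Input:} prior $\pi$, budget $K$, tolerance $\alpha\ge1$
\FOR{$j=0,1,\dots,\min\{K,n\}-1$}
\STATE Choose an unqueried vertex $a_j$ with $p_j:=u_j(a_j)\ge u_j/\alpha$
\STATE Query $X_{a_j}$ and condition $\pi_j$ on the answer to get $\pi_{j+1}$
\ENDFOR
\RETURN a most probable labeling under the final posterior
\end{algorithmic}
\end{algorithm}

In the analysis we let the loop run through all steps $j=0,\dots,n-1$, so that $\pi_n$ is the point mass at $X$. We set $\pi_j=\pi_n$ for $j>n$.

\subsection{From Policies to External Fields}
The optimal policy may ask entirely different questions from Algorithm~\ref{alg:us}, and its later questions depend on answers that the algorithm never sees. We therefore summarize it by a single vector.

\begin{definition}[Revealment and tilt]
The \emph{revealment} of a policy $T$ under a distribution $\mu$ is the vector $\delta$ with $\delta(s)=\mu(s\in Q_T(X))$. For a field $h\in\mathbb R^n$, the \emph{tilt} of $\mu$ by $h$ is the distribution $\mu^h(x)\propto\mu(x)e^{\langle h,x\rangle}$.
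\end{definition}

The entries of $\delta$ sum to the expected number of queries. Split the vertices into two groups in any way, and use $\delta$ either to push the first group toward $0$ or to push the second group toward $1$. The next lemma says that every label correlated with the outcome of $T$ responds to one of these two pushes.

\begin{lemma}[Two-field inequality]\label{lem:tilt}
Let $\mu$ be totally positive, and let $T$ have revealment $\delta$ under $\mu$. For $A\subseteq[n]$ put $h^-(s)=-\delta(s)\one\{s\in A\}$ and $h^+(s)=\delta(s)\one\{s\notin A\}$. Then for every vertex $a$ and every $g:\{0,1\}^n\to\{0,1\}$ that is constant on each leaf of $T$,
\[
\mu^{h^+}(X_a=1)-\mu^{h^-}(X_a=1)\ \ge\ \tfrac12\,\big|\Cov_\mu(g(X),X_a)\big|.
\]
\end{lemma}

The proof is in Appendix~\ref{app:tilt}. We will take $A$ to be the set of vertices whose more likely label is $0$. Both fields then penalize only unlikely labels.

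\section{Theoretical Analysis of Uncertainty Sampling}\label{sec:analysis}
We first count the steps at which a reference policy has something to say about the label being queried. We then use this count to answer P1.

\subsection{Visible Steps}
\begin{definition}[Visible step]
Fix a policy $T$, $\varepsilon\in(0,1/2]$ and $\beta\in(0,1]$. Step $j$ of Algorithm~\ref{alg:us} is \emph{visible} if $u_j\ge\varepsilon$ and some $\{0,1\}$-valued function $g$, constant on each leaf of $T$, satisfies $|\Cov_{\pi_j}(g(X),X_{a_j})|\ge\beta p_j$. The function $g$ may depend on $\cF_j$.
\end{definition}

\begin{proposition}\label{prop:visible}
Let $\pi$ be totally positive and suppose that $\E|Q_T(X)|\le k$, where $k\ge1$. Then the expected number of visible steps is at most $C\alpha\beta^{-2}k\log(n/\varepsilon)$.
\end{proposition}

Here is the idea, for constant $\alpha$ and $\beta$. Suppose that all uncertainties are at most $p$, and let $W(X)\ge0$ be the penalty that one of the two fields assigns to $X$. Its total weight is at most $k$ and it charges only labels of probability at most $p$, so $\E W\le kp$. The free energy $-\log\E_{\pi_j}e^{-W}$ is nonnegative and ends at $W(X)$, so its expected growth is at most $kp$. On the other hand, each query raises it in expectation by the Kullback--Leibler divergence between the true and tilted laws of the answer. By Lemma~\ref{lem:tilt}, at a visible step with $p_j\approx p$ this divergence is $\Omega(p)$ for one of the two fields. This suggests $O(k)$ such steps. The full proof, in Appendix~\ref{app:visible}, must also handle changes in the revealment and in $p$ as answers arrive. Together they cost one logarithmic factor.

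\subsection{Query Complexity}
\begin{theorem}[Recovery on a budget]\label{thm:main}
Let $\pi$ be totally positive, let $1\le k\le n$ and $\eta,\gamma\in(0,1]$, and suppose that $\err^*(k)\le\eta$. Define
\[
K_{\mathrm{sufficient}}=\frac{C\alpha}{\gamma^2}\;k\,\log\frac{n}{\gamma\eta}\;\log\frac{2}{\gamma\eta}.
\]
With any budget $K\ge K_{\mathrm{sufficient}}$, Algorithm~\ref{alg:us} returns $X$ with probability at least $1-(1+\gamma)\eta$.
\end{theorem}

\begin{remark}
The query rule does not depend on $k$, $\eta$ or $\gamma$. A single sequence of queries is therefore competitive with the optimal policy for every budget. Adaptivity is essential here. The uniform prior on the $n+1$ threshold labelings of a path is totally positive, and binary search recovers it with $\lceil\log_2(n+1)\rceil$ queries. Any $K$ queries fixed in advance succeed with probability at most $(K+1)/(n+1)$.
\end{remark}

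\begin{remark}
The theorem reduces near-optimal planning to inference, since each step needs only the $n$ current uncertainties up to a constant factor. For Ising priors on graphs of bounded treewidth, the whole algorithm runs in polynomial time. On general graphs, conditioning creates fields of both signs, for which no efficient inference algorithm is known \cite{GJ}. In that case the theorem is a statement about the number of queries.
\end{remark}

The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}. We have not optimized the constants.

\section{Lower Bound Without Positivity}\label{sec:lower}
For general priors, the nearly quadratic loss mentioned in the introduction does occur. The following example is in the spirit of Dasgupta's lower bound for the greedy rule \cite{Das}, and it uses only $O(k^2)$ vertices.

\begin{proposition}\label{prop:lower}
For infinitely many $k$ there is a prior on $n=\Theta(k^2)$ labels with $\err^*(k)=0$ and the following property. With $\alpha=1$ and any budget $K\le k^2/(C\log k)$, Algorithm~\ref{alg:us} succeeds with probability $o(1)$ as $k\to\infty$.
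\end{proposition}

The construction is in Appendix~\ref{app:lower}. For constant failure probability, condition \eqref{eq:mtp} thus lowers the worst-case overhead of uncertainty sampling from $\Omega(\sqrt n/\log n)$ to $O(\log n)$.

\section{Zero-Error Identification}\label{sec:zero}
Problem P2 is the classical optimal decision tree problem. It is of interest when the prior has hard constraints, since a prior with full support forces all $n$ queries. An example is an unknown monotone function on a poset of $n$ points, with prior weights given by any ferromagnetic Ising model. Here $\log(1/\pi_{\min})$ can be arbitrarily large, and $\log|H|$ can be linear in $n$.

\begin{theorem}\label{thm:zero}
Let $\pi$ be totally positive and let $\alpha=1$. The expected number of queries that Algorithm~\ref{alg:us} makes before its posterior becomes a point mass is at most $C\cdot\OPT\cdot\log n$.
\end{theorem}

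The proof is in Appendix~\ref{app:zero}.

\section{Discussion}
We have shown that, under a totally positive prior, looking ahead saves at most logarithmic factors over querying the most uncertain label. The only property of the prior that we use is \eqref{eq:mtp}. In particular, no decay of correlations is needed, so the results hold at and below the critical temperature.

{\bf Future Work and Limitations. }
We do not know whether the logarithmic factors are necessary. Our guarantees also concern recovery of the whole labeling, and they do not extend to the expected number of mislabeled vertices. To see this, take $\sqrt n$ independent fair labels, and let all other labels be copies of one more independent bit with mean $1/3$. A single query leaves $\sqrt n/2$ expected mistakes, whereas exact uncertainty sampling still makes $\Omega(n)$ after $\sqrt n$ queries. Finding a competitive rule for that loss remains open.

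\newpage
\appendix
\section*{Appendix}
Appendix~\ref{app:support} collects two supporting lemmas. Appendices~\ref{app:tilt} and~\ref{app:visible} prove the two-field inequality and the bound on visible steps. Appendices~\ref{app:main}, \ref{app:lower} and~\ref{app:zero} prove Theorem~\ref{thm:main}, Proposition~\ref{prop:lower} and Theorem~\ref{thm:zero}.

\section{Supporting Results}\label{app:support}
We use the four functions theorem \cite{AD}. It states that if $F_1,\dots,F_4:\{0,1\}^n\to[0,\infty)$ satisfy $F_1(x)F_2(x')\le F_3(x\wedge x')F_4(x\vee x')$ for all $x,x'$, then $(\sum F_1)(\sum F_2)\le(\sum F_3)(\sum F_4)$. The following consequences are standard forms of the Holley and FKG inequalities.

\begin{lemma}\label{lem:holley}
Let $\mu$ be totally positive, $B\subseteq[n]$ and $a,s\in[n]$.
\begin{enumerate}
\item[(i)] The support of $\mu$ is closed under $\wedge$ and $\vee$. Every tilt $\mu^h$ and every conditional law $\mu(\cdot\mid X_B=y)$ is totally positive.
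\item[(ii)] If $h\le h'$, and $y\le y'$ are values of $X_B$ with positive probability, then
\[
\mu^h(X_s=1\mid X_B=y)\le\mu^{h'}(X_s=1\mid X_B=y').
\]
\item[(iii)] $\E_\mu[\Cov_\mu(X_a,X_s\mid X_B)]\le\Cov_\mu(X_a,X_s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate from \eqref{eq:mtp}. For (ii), let $\nu$ and $\nu'$ be the two conditional laws. Since $x-(x\wedge x')=(x\vee x')-x'\ge0$ and $h\le h'$, we have $\nu(x)\nu'(x')\le\nu(x\wedge x')\nu'(x\vee x')$. Apply the four functions theorem to $x_s\nu(x)$, $\nu'(x)$, $\nu(x)$ and $x_s\nu'(x)$.

For (iii), put $F=\E_\mu[X_a\mid X_B]$ and $F'=\E_\mu[X_s\mid X_B]$. By (ii), both are nondecreasing on the support of $\mu$. The four functions theorem applied to $\mu F$, $\mu F'$, $\mu$ and $\mu FF'$ gives $\Cov_\mu(F,F')\ge0$. The law of total covariance finishes the proof.
\end{proof}

For $x\ge0$ and $y>0$ let $\kappa(x,y)=x\log(x/y)-x+y$, with $0\log0=0$. Applying $\log t\ge1-1/t$ to $t=\sqrt{x/y}$ gives
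\begin{equation}\label{eq:kappa}
\kappa(x,y)\ge(\sqrt x-\sqrt y)^2.
\end{equation}

\begin{lemma}[Epochs]\label{lem:epoch}
Let $(d_j)_{j=0}^n$ and $(q_j)_{j=0}^n$ be martingales for a common filtration, with deterministic initial values, $d_j\in[0,1]$, $d_0>0$ and $q_j\in[\varepsilon,2]$. Put $r_0=0$. Let $r_{i+1}$ be the first $j>r_i$ at which $d_j>2d_{r_i}$ or $q_j\notin[q_{r_i}/2,2q_{r_i}]$, and let it be $\infty$ if there is none. Then
\[
\E\sum_{i:\,r_i\le n}d_{r_i}\ \le\ d_0+50\,d_0\log\frac{2}{\varepsilon d_0^2}.
\]
\end{lemma}
\begin{proof}
Let $\Psi(d,q)=d\log d+d\log(d/q)$. For $d>0$, $x=d'/d$ and $y=q'/q$, a direct calculation gives
\[
\Psi(d',q')-\Psi(d,q)-\big\langle\nabla\Psi(d,q),(d'-d,q'-q)\big\rangle=d\,[\kappa(x,1)+\kappa(x,y)]\ge0.
\]
Put $c=(1-2^{-1/2})^2$, so that $c>4/50$. If $x>2$, then $\kappa(x,1)\ge cx$ by \eqref{eq:kappa}. If $x\le2$ and $y\notin[1/2,2]$, then
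\[
\kappa(x,1)+\kappa(x,y)\ge\tfrac12(1-\sqrt y)^2\ge c/2\ge cx/4.
\]
In both cases $d[\kappa(x,1)+\kappa(x,y)]\ge d'/50$.

Write $\Psi_j=\Psi(d_j,q_j)$, and apply this between the times $r_i$ and $\min\{r_{i+1},n\}$. The gradient term has conditional mean zero by optional stopping. Hence
\[
\E\big[\Psi_{\min\{r_{i+1},n\}}-\Psi_{\min\{r_i,n\}}\big]\ge\tfrac1{50}\,\E\big[d_{r_{i+1}}\one\{r_{i+1}\le n\}\big].
\]
The event $d_{r_i}=0$ contributes zero to both sides, because $d$ then stays at zero. Now sum over $i$, and use $\E\Psi_n\le d_0\log(1/\varepsilon)$ and $-\Psi_0\le d_0\log(2/d_0^2)$.
\end{proof}

\section{The Two-Field Inequality}\label{app:tilt}
\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let $D=\mu^{h^+}(X_a=1)-\mu^{h^-}(X_a=1)$. We will show that for every field $h$ with $h^-\le h\le h^+$, the tilt $\nu=\mu^h$ satisfies
\begin{equation}\label{eq:moving}
|\Cov_\mu(g(X),X_a)|\le D+\sum_s\delta(s)\Cov_\nu(X_a,X_s).
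\end{equation}
This suffices. Indeed, the path $h=h^-+t\delta$, $t\in[0,1]$, runs from $h^-$ to $h^+$. Along it, the sum in \eqref{eq:moving} equals $\frac{d}{dt}\mu^{h}(X_a=1)$. Integrating over $t$ gives $|\Cov_\mu(g(X),X_a)|\le2D$.

\medskip\noindent\textbf{Step 1: Sequential sampling.}
Let $\lambda$ be a tilt of $\mu$, let $\sigma=(s_1,\dots,s_n)$ be an ordering of $[n]$, and let $z\in(0,1)^n$. Define $y=\Gamma_\lambda(\sigma,z)$ recursively by
\[
y_{s_i}=\one\big\{z_i<\lambda(X_{s_i}=1\mid X_{s_1}=y_{s_1},\dots,X_{s_{i-1}}=y_{s_{i-1}})\big\}.
\]
All the conditioning events have positive probability. This map has two properties.
\begin{enumerate}
\item[(M)] For fixed $\sigma$, the vector $\Gamma_{\mu^h}(\sigma,z)$ is nondecreasing in $h$ and nonincreasing in $z$. This follows from Lemma~\ref{lem:holley}(ii) by induction on $i$.
\item[(L)] Suppose that $\sigma$ and $z$ are random and $(\cA_i)$ is a filtration. Suppose that $s_i$ is $\cA_{i-1}$-measurable, and that $z_i$ is $\cA_i$-measurable, uniform and independent of $\cA_{i-1}$. Then, given $\cA_i$, the law of $y$ is $\lambda$ conditioned on the values $y_{s_1},\dots,y_{s_i}$. This follows by backward induction from $i=n$. In particular, $y$ has law $\lambda$.
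\end{enumerate}

Let $U_1,\dots,U_n,U'_1,\dots,U'_n$ be independent and uniform on $(0,1)$, and let $\cA_i$ be generated by $U_{\le i}$ and $U'_{\le i}$. Generate $\sigma$ and $X=\Gamma_\mu(\sigma,U)$ together, taking $s_i$ to be the next query of $T$ on the labels generated so far. Once $T$ stops, after $N$ queries, list the remaining vertices in increasing order. Then $X$ has law $\mu$. Both $s_i$ and the event $\{N\ge i\}$ are determined by $U_{<i}$, and
\begin{equation}\label{eq:reveal}
\sum_i\PP(N\ge i,\ s_i=s)=\delta(s).
\end{equation}
For $m=0,\dots,n$, let $z^m_i=U_i$ if $m<i\le N$, and $z^m_i=U'_i$ otherwise. Each pair $(\sigma,z^m)$ satisfies the hypothesis of (L). Put $Y^m=\Gamma_\nu(\sigma,z^m)$ and $G=g(X)$.

\medskip\noindent\textbf{Step 2: Passing from $\mu$ to $\nu$.}
Let $\widetilde X=\Gamma_\mu(\sigma,z^0)$. It has law $\mu$ and agrees with $X$ on $s_1,\dots,s_N$. Hence $g(\widetilde X)=G$, and $\Cov_\mu(g(X),X_a)=\Cov(G,\widetilde X_a)$. Both $0$ and $h$ lie between $h^-$ and $h^+$. By (M), both $\widetilde X$ and $Y^0$ therefore lie between $\Gamma_{\mu^{h^-}}(\sigma,z^0)$ and $\Gamma_{\mu^{h^+}}(\sigma,z^0)$. By (L), this gives $\E|\widetilde X_a-Y^0_a|\le D$. Since $|G-\E G|\le1$,
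\begin{equation}\label{eq:pass}
|\Cov_\mu(g(X),X_a)|\le D+|\Cov(G,Y^0_a)|.
\end{equation}

\medskip\noindent\textbf{Step 3: The hybrid argument of \cite{DRT,Hut}.}
Given $U$, the ordering $\sigma$ is fixed and $Y^n=\Gamma_\nu(\sigma,U')$ has law $\nu$. So $Y^n$ is independent of $G$, and it has the same law as $Y^0$. Thus
\begin{equation}\label{eq:hybrid}
|\Cov(G,Y^0_a)|=\big|\E[(G-\tfrac12)(Y^0_a-Y^n_a)]\big|\le\tfrac12\sum_{i=1}^n\E|Y^{i-1}_a-Y^i_a|.
\end{equation}
Fix $i$, and write $Y=Y^{i-1}$, $Y'=Y^i$, $s=s_i$ and $B=\{s_1,\dots,s_{i-1}\}$. If $N<i$, then $Y=Y'$. If $N\ge i$, then $z^{i-1}$ and $z^i$ differ only in position $i$. In that case $Y$ and $Y'$ are comparable by (M), and they are equal if $Y_s=Y'_s$. Therefore
\[
|Y_a-Y'_a|=(Y_a-Y'_a)(Y_s-Y'_s).
\]
Condition on $\cA_{i-1}$, on the event $N\ge i$. The vectors $Y$ and $Y'$ share the same values $y$ on $B$, and by (L) both have law $\nu(\cdot\mid X_B=y)$. Also by (L), $Y_s$ and $\E[Y_a\mid\cA_i]$ are now functions of $U_i$ alone, while $Y'_s$ and $\E[Y'_a\mid\cA_i]$ are functions of $U'_i$ alone. The two cross terms in the product therefore factor, and
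\[
\E\big[|Y_a-Y'_a|\ \big|\ \cA_{i-1}\big]=2\Cov_\nu(X_a,X_s\mid X_B=y).
\]
Given only $U_{<i}$, the set $B$ and the vertex $s$ are fixed. The values $y$ are generated from $U'_{<i}$, so they follow the marginal of $\nu$ on $B$. Lemma~\ref{lem:holley}(iii) now gives
\[
\E|Y^{i-1}_a-Y^i_a|\le2\sum_s\PP(N\ge i,\ s_i=s)\Cov_\nu(X_a,X_s).
\]
Together with \eqref{eq:reveal}, \eqref{eq:pass} and \eqref{eq:hybrid}, this proves \eqref{eq:moving}.
\end{proof}

\section{Counting Visible Steps}\label{app:visible}
\begin{proof}[Proof of Proposition~\ref{prop:visible}]
Let $\delta_j(s)=\pi_j(s\in Q_T(X))$ be the revealment under the posterior. It is a martingale in $j$, and $\sum_s\delta_0(s)\le k$. Say that step $j$ has \emph{level} $\ell\ge1$ if $u_j\ge\varepsilon$ and $2^{-\ell-1}<u_j\le2^{-\ell}$. For each level $\ell$ and label $b\in\{0,1\}$, define
\[
w_j^{\ell,b}(s)=\max\big\{\delta_i(s):\ i\le j,\ \text{step $i$ has level $\ell$},\ \pi_i(X_s=b)\le\tfrac12\big\},
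\]
where an empty maximum is $0$. These weights are $\cF_j$-measurable and nondecreasing in $j$. Put
\[
W_j^{\ell,b}(x)=\sum_sw_j^{\ell,b}(s)\one\{x_s=b\},\qquad \nu_j^{\ell,b}(x)\propto\pi_j(x)e^{-W_j^{\ell,b}(x)}.
\]
Let $I_j^{\ell,b}$ be the divergence between the two laws of the next answer:
\[
I_j^{\ell,b}=\sum_{c\in\{0,1\}}\pi_j(X_{a_j}=c)\log\frac{\pi_j(X_{a_j}=c)}{\nu_j^{\ell,b}(X_{a_j}=c)}\ \ge0.
\]

\noindent\textbf{Step 1: A visible step has large divergence.}
Let step $j$ be visible, with level $\ell$, and write $a=a_j$ and $p=p_j$. Apply Lemma~\ref{lem:tilt} to $\pi_j$ with $A=\{s:\pi_j(X_s=1)\le1/2\}$. The measure $\nu_j^{\ell,1}$ is the tilt of $\pi_j$ by $-w_j^{\ell,1}$, and $-w_j^{\ell,1}\le h^-$. The measure $\nu_j^{\ell,0}$ is the tilt by $w_j^{\ell,0}$, and $w_j^{\ell,0}\ge h^+$. By Lemma~\ref{lem:holley}(ii) with $B=\emptyset$,
\[
\nu_j^{\ell,0}(X_a=1)-\nu_j^{\ell,1}(X_a=1)\ge\beta p/2.
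\]
Consider a value of $X_a$ that has $\pi_j$-probability $p$. For at least one $b$, its probability $p'$ under $\nu_j^{\ell,b}$ satisfies $|p'-p|\ge\beta p/4$. For this $b$, inequality \eqref{eq:kappa} gives
\[
I_j^{\ell,b}=\kappa(p,p')+\kappa(1-p,1-p')\ge p\big(\sqrt{1+\beta/4}-1\big)^2\ge\beta^2p/81.
\]
Since $p>2^{-\ell-1}/\alpha$, we conclude that
\begin{equation}\label{eq:count}
\#\{\text{visible steps}\}\le\frac{162\alpha}{\beta^2}\sum_{\ell,b}2^\ell\sum_{j=0}^{n-1}I_j^{\ell,b}.
\end{equation}

\noindent\textbf{Step 2: The free energy bounds the total divergence.}
Fix $\ell$ and $b$, and drop them from the notation. Let
\[
Z_j=-\log\E_{\pi_j}e^{-W_j},\qquad Z'_j=-\log\E_{\pi_{j+1}}e^{-W_j}.
\]
If the answer at step $j$ is $c$, Bayes' rule gives
\[
Z'_j-Z_j=\log\frac{\pi_j(X_{a_j}=c)}{\nu_j(X_{a_j}=c)}.
\]
Hence $\E[Z'_j-Z_j\mid\cF_j]=I_j$. The weights are nonnegative and nondecreasing, so $Z_0\ge0$ and $Z_{j+1}\ge Z'_j$. Finally, $Z'_{n-1}=W_{n-1}(X)$ because $\pi_n$ is a point mass. Write $\Delta w_j=w_j-w_{j-1}$, with $w_{-1}=0$. Since $\Delta w_j$ is $\cF_j$-measurable,
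\begin{equation}\label{eq:energy}
\E\sum_jI_j\le\E W_{n-1}(X)=\E\sum_s\sum_j\Delta w_j(s)\,\pi_j(X_s=b).
\end{equation}

\noindent\textbf{Step 3: Summing over levels.}
By \eqref{eq:count} and \eqref{eq:energy}, it remains to bound the sum over $s$ and $b$ of the expected charges
\[
R(s,b)=\sum_\ell2^\ell\sum_j\Delta w_j^{\ell,b}(s)\,\pi_j(X_s=b).
\]
If $\delta_0(s)=0$, the charge is zero. Otherwise apply Lemma~\ref{lem:epoch} with $d_j=\delta_j(s)$ and $q_j=\varepsilon+\pi_j(X_s=b)$. Consider one epoch $r_i\le j<r_{i+1}$, and write $d=d_{r_i}$ and $q=q_{r_i}$. During the epoch $\delta_j(s)\le2d$, so each weight $w^{\ell,b}(s)$ increases by at most $2d$ in total. Also $\pi_j(X_s=b)\le2q$.

Suppose that $w^{\ell,b}(s)$ increases at a step $j$ of the epoch. Then step $j$ has level $\ell$ and $\pi_j(X_s=b)=u_j(s)$. Both $\pi_j(X_s=b)$ and $\varepsilon$ are thus at most $u_j\le2^{-\ell}$. Hence $q/2\le q_j\le2^{1-\ell}$, that is, $2^\ell\le4/q$. The epoch therefore contributes at most
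\[
2d\cdot2q\sum_{\ell:\,2^\ell\le4/q}2^\ell\le32d
\]
to $R(s,b)$. By Lemma~\ref{lem:epoch},
\[
\E R(s,b)\le32\,\delta_0(s)\Big(1+50\log\frac{2}{\varepsilon\,\delta_0(s)^2}\Big).
\]
For every $t>0$ we have $t\log(1/t)\le t\log n+1/n$. So $\sum_s\delta_0(s)\log(1/\delta_0(s))\le k\log n+1$, and $\sum_{s,b}\E R(s,b)\le Ck\log(n/\varepsilon)$.
\end{proof}

\section{Recovery on a Budget}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T$ have depth at most $k$ and failure probability at most $\eta$. Put $\theta=\gamma/5$ and
\[
\cG=\big\{x:\ \pi(x)>0,\ \ T\text{ guesses $x$ on input $x$},\ \ \pi(x)\ge\theta\,\pi(\Lambda_T(x))\big\}.
\]
Each leaf contains at most one element of $\cG$, so $|\cG|\le2^k$. On a leaf that contains one, $T$ fails on every input outside $\cG$. On any other leaf, $T$ fails with conditional probability at least $1-\theta$. Hence $\pi(\cG^c)\le\eta/(1-\theta)$.

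Let $f_j=\pi_j(\cG^c)$, which is a martingale. Let $\varphi_j=1-\max_x\pi_j(x)$, which is a supermartingale. The failure probability of Algorithm~\ref{alg:us} is $\E\varphi_K$. Define the stopping time
\[
\tau=\min\big\{j:\ f_j\ge1-\theta\ \text{ or }\ ku_j\le\theta(f_j+\eta)\big\}\le n.
\]

\noindent\textbf{Step 1: The error at time $\tau$.}
Let $x^\circ$ assign to each vertex a more likely label under $\pi_j$. A union bound over $Q_T(x^\circ)$ gives $\pi_j(\Lambda_T(x^\circ))\ge1-ku_j$. The set $\Lambda_T(x^\circ)\cap\cG$ has at most one element and has probability at least $1-ku_j-f_j$. Thus $\varphi_j\le f_j+ku_j$. Also $\varphi_j\le1$. In either case of the definition of $\tau$, it follows that
\begin{equation}\label{eq:attau}
\varphi_\tau\le\frac{f_\tau}{1-\theta}+\theta\eta.
\end{equation}

\noindent\textbf{Step 2: The expectation of $\tau$.}
For $j<\tau$, let $b_j$ be a label with $\pi_j(X_{a_j}=b_j)=p_j$, and put $\psi_j=\pi_j(\cG\mid X_{a_j}=b_j)$. At these steps $f_j<1-\theta$ and $p_j>\theta(f_j+\eta)/(\alpha k)$. Each such step is of at least one of three types.

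\smallskip\noindent\emph{Type I: $\psi_j\le\theta/2$.}
The answer $b_j$ gives $f_{j+1}\ge1-\theta/2$, and so $\tau=j+1$. The other answer gives
\[
f_{j+1}=f_j-\frac{p_j(1-\psi_j-f_j)}{1-p_j}\le f_j-\frac{\theta p_j}{2}.
\]
In that case $f_{j+1}+\eta\le(1-\rho)(f_j+\eta)$, where $\rho=\theta^2/(2\alpha k)$. Let $N_j$ count the steps of type I before step $j$. Then
\[
M_j=(f_j+\eta)(1-\rho)^{-N_j}\one\{j<\tau\}
\]
is a nonnegative supermartingale with $M_0\le2$. If there are more than $m$ steps of type I, then $M_j\ge\eta(1-\rho)^{-m}$ for some $j$. By the maximal inequality, this has probability at most $(2/\eta)e^{-\rho m}$. The expected number of steps of type I is therefore at most $1+(1+\log(2/\eta))/\rho$.

\smallskip\noindent\emph{Type II: $p_j>\theta/2$.}
Either answer multiplies the probability of the history by at most $1-\theta/2$. Consider the possible histories just before an $(m+1)$-st step of type II. They are disjoint events, each of probability at most $e^{-\theta m/2}$. Each contains an element of $\cG$, because $f_j<1$. So the probability of more than $m$ steps of type II is at most $2^ke^{-\theta m/2}$. Their expected number is at most $1+2(k+1)/\theta$.

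\smallskip\noindent\emph{Type III: $\psi_j>\theta/2$ and $p_j\le\theta/2$.}
Let $\cG'=\{x\in\cG:\pi_j(x)>0,\ x_{a_j}=b_j\}$, so that $\pi_j(\cG')=\psi_jp_j$. Let $g$ be the indicator of $\bigcup_{x\in\cG'}\Lambda_T(x)$. Conditioning on an event that contains $x$ cannot decrease the share of $x$ in its leaf. Hence $\pi_j(\Lambda_T(x))\le\pi_j(x)/\theta$ for all $x\in\cG'$, and $\pi_j(g=1)\le\psi_jp_j/\theta$. Therefore
\[
\Cov_{\pi_j}\big(g(X),\one\{X_{a_j}=b_j\}\big)\ge\psi_jp_j\Big(1-\frac{p_j}{\theta}\Big)\ge\frac{\theta p_j}{4}.
\]
Since also $u_j>\theta\eta/k$, the step is visible with $\beta=\theta/4$ and $\varepsilon=\theta\eta/k$. Proposition~\ref{prop:visible} bounds the expected number of such steps.

\smallskip
Adding the three bounds and using $k\le n$ gives
\[
\E\tau\le L:=\frac{C\alpha}{\gamma^2}\,k\log\frac{n}{\gamma\eta}.
\]

\noindent\textbf{Step 3: The tail of $\tau$.}
Step 2 can be repeated from any history $\cF_i$ with $\tau>i$, keeping the same $T$, $\cG$ and $\eta$ and counting only the steps from $i$ on. Indeed, the bound for type I uses only $f_i+\eta\le2$, and the bound for type II uses only $|\cG|\le2^k$. For type III, the posterior $\pi_i$ is totally positive, and $T$ makes at most $k$ queries on every input. Thus $\E[\tau-i\mid\cF_i]\le L$ on $\{\tau>i\}$. By Markov's inequality and induction, $\PP(\tau>m\lceil2L\rceil)\le2^{-m}$ for all integers $m\ge0$. So $\PP(\tau>K)\le\theta\eta$ whenever $K\ge K_{\mathrm{sufficient}}$. Optional stopping and \eqref{eq:attau} now give
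\[
\E\varphi_K\le\E\varphi_{\min\{\tau,K\}}\le\E\varphi_\tau+\PP(\tau>K)\le\frac{\eta}{(1-\theta)^2}+2\theta\eta\le(1+5\theta)\eta.
\]
The last step uses $\theta\le1/5$. Since $5\theta=\gamma$, the theorem follows.
\end{proof}

\section{Lower Bound}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $m=2^d$ with $d\ge2$, and put $r=\lfloor m/d\rfloor$. Draw $S$ uniformly from $[2m]$ and $\xi_1,\dots,\xi_r$ uniformly from $\{0,1\}^d$, all independently. There are three kinds of labels:
\begin{itemize}
\item \emph{decoys} $\one\{\xi_t=v\}$, for $t\in[r]$ and $v\in\{0,1\}^d$;
\item \emph{addresses} $\one\{S=i\}$, for $i\in[2m]$;
\item \emph{code bits} $\one\{S=i\}\,\xi_{t,e}$, for $i\in[2m]$, $t\in[r]$ and $e\in[d]$.
\end{itemize}
There are $\Theta(m^2)$ labels in all. Querying every address, and then the $rd$ code bits with $i=S$, determines all of them. So $\err^*(k)=0$ for $k=3m$.

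As long as only decoys have been queried, $S$ is still uniform. Every address and code bit then has uncertainty at most $1/(2m)$, and every guess succeeds with probability at most $1/(2m)$. If some $\xi_t$ is undetermined, one of its decoys has uncertainty at least $1/m$. The algorithm therefore determines all of $\xi_1,\dots,\xi_r$ before it queries anything other than a decoy.

A decoy query about a $\xi_t$ with $c\ge2$ remaining candidates returns $1$ with probability $1/c$, whatever the history. Hence the numbers of queries spent on $\xi_1,\dots,\xi_r$ are independent. Each is distributed as $\min\{V,m-1\}$ with $V$ uniform on $[m]$, and so has mean at least $m/2$. By Hoeffding's inequality, their sum is at most $rm/4$ with probability at most $e^{-r/8}$. With any budget $K\le rm/4$, the success probability is thus at most $e^{-r/8}+1/(2m)=o(1)$. Finally, $rm/4=\Omega(k^2/\log k)$.
\end{proof}

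\section{Zero-Error Identification}\label{app:zero}
\begin{proof}[Proof of Theorem~\ref{thm:zero}]
If $\pi$ is a point mass there is nothing to prove, so assume $\OPT\ge1$. Let $T$ be an optimal zero-error policy, let $\varepsilon=1/(4n^2)$, and let $\tau$ be the first $j$ with $u_j<\varepsilon$. For $j<\tau$, take $g$ to be the guess of $T$ for $X_{a_j}$. Then $\Cov_{\pi_j}(g(X),X_{a_j})=p_j(1-p_j)\ge p_j/2$, so the step is visible with $\beta=1/2$. Proposition~\ref{prop:visible} gives $\E\tau\le C\cdot\OPT\cdot\log n$.

Let $x^\circ$ be the vector of more likely labels at time $\tau$. A union bound gives $\pi_\tau(x^\circ)\ge1-1/(4n)$. The event $X\ne x^\circ$ therefore contributes at most $1/4$ to the expected number of later queries.

Now suppose that $X=x^\circ$, and consider a step $j\ge\tau$ with $u_j>0$. We still have $\pi_j(x^\circ)>1/2$, so $u_j(s)=\pi_j(X_s\ne x^\circ_s)$ for all $s$. Write $a=a_j$ and assume $x^\circ_a=0$. The other case follows by exchanging $0$ and $1$. Let $y$ be the coordinatewise minimum of all points $x$ in the support of $\pi_j$ with $x_a=1$. By Lemma~\ref{lem:holley}(i), $x^\circ\vee y$ lies in that support, and it differs from $x^\circ$ at $a$. Since $T$ tells these two labelings apart, some $s\in Q_T(x^\circ)$ has $x^\circ_s=0$ and $y_s=1$.

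By the definition of $y$, we have $X_s\ge X_a$ almost surely under $\pi_j$. By the choice of $a$, we have $\pi_j(X_s=1)\le\pi_j(X_a=1)$. Hence $X_s=X_a$ almost surely under $\pi_j$. So the label of $s$ is undetermined before step $j$ and determined after it. Each such step uses up a different element of $Q_T(X)$, and there are at most $|Q_T(X)|$ of them. The expected total number of queries is at most $\E\tau+\OPT+1/4$.
\end{proof}

\end{document}
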